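# Minimax Optimality in Linear MDPs Takes log log H Rounds of Sampling: The Exact Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-weighted optimal design has been used to reach the minimax sample complexity $\widetilde O(d^2H^3/\varepsilon^2)$ in discounted linear Markov decision processes (MDPs) with a generative model, where $d$ is the dimension and $H$ the effective horizon. However, the method chooses its queries in two rounds, and its guarantee covers only $\varepsilon\le 1/H$. We determine the sample complexity for every number of rounds $R$. For all $d\ge 11$ and all $\varepsilon$ up to a constant fraction of $H$, it equals

$$d^2\left(\frac{H^3}{\varepsilon^2}+\Big(\frac{H^2}{\varepsilon}\Big)^{2^R/(2^R-1)}\right)$$

up to one logarithmic factor. Thus two rounds can be minimax optimal up to $\varepsilon\approx\sqrt H$ and no further, and three rounds up to $H^{5/6}$. Optimality at every accuracy takes $(1+o(1))\log_2\log H$ rounds, whereas tabular MDPs need one. The lower bound uses two-state MDPs that pack arbitrarily many noise scales into a fixed dimension. The matching algorithm computes G-optimal designs over approximate occupancy measures.

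## 1 Introduction

With a generative model, data collection in a tabular MDP is simple. Sampling every state-action pair equally often is nearly minimax optimal for finding an $\varepsilon$-optimal policy (Azar et al., 2013; Agarwal et al., 2020), and this holds for all $\varepsilon\le H$ (Li et al., 2024). For linear MDPs, Kitamura et al. (2023) proposed Variance-Weighted Least-Squares Mirror Descent Value Iteration (VWLS-MDVI), with a guarantee of $\widetilde O(d^2H^3/\varepsilon^2)$ samples. This matches the lower bound of Weisz et al. (2022).

However, VWLS-MDVI differs from its tabular counterparts in two ways. It samples from a G-optimal design, estimates variances, and then samples from a second design that depends on the data. Its guarantee also requires $\varepsilon\le 1/H$. In tabular MDPs, restrictions on $\varepsilon$ were eventually removed without changing how samples are collected. We therefore ask: *how far can the guarantee be extended with two rounds of sampling, and what does each further round gain?*

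In Section 4, we prove a lower bound for all algorithms with $R$ rounds. Every two-round algorithm loses a factor of order $(\varepsilon^2/H)^{1/3}$ once $\varepsilon>\sqrt H$, whatever regularization or regression weights it uses. A similar barrier exists for every $R$. The reason is that the informative queries are those with small variance, and locating them is a learning problem of the same kind as the original one.

In Section 5, we match the lower bound for every $R$ with an algorithm called Occupancy Design with Elimination (ODE). It replaces variance estimation by two linear tests, one for sampling distributions and one for value functions. With two rounds, it extends the optimal range from $\varepsilon\le 1/H$ to $\varepsilon\le\sqrt H$ and returns a stationary policy. Section 6 combines the two bounds.

## 2 Related Work

**Table 1.** Samples needed to find an $\varepsilon$-optimal policy in a discounted linear MDP. Here $\Gamma_R:=H^3/\varepsilon^2+(H^2/\varepsilon)^{2^R/(2^R-1)}$.

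| Result | Sampling | Range | Complexity |
|---|---|---|---|
| Taupin et al. (2022) | fixed design | $\varepsilon\le H$ | $\widetilde O(d^2H^4/\varepsilon^2)$ |
| Kitamura et al. (2023) | 2 rounds | $\varepsilon\le 1/H$ | $\widetilde O(d^2H^3/\varepsilon^2)$ |
| **ODE (Theorem 5.3)** | $R$ rounds | $\varepsilon\le H$ | $\widetilde O(d^2\Gamma_R)$ |
| Lower bound (Weisz et al., 2022) | unrestricted | $\varepsilon\lesssim H$ | $\Omega(d^2H^3/\varepsilon^2)$ |
| **Lower bound (Theorem 4.1)** | $R$ rounds | $\varepsilon\lesssim H$ | $\Omega(d^2\Gamma_R)$ |

**Linear MDPs with a Generative Model.** The closest work is Kitamura et al. (2023). They observe that their error bound deteriorates without variance weighting, but do not prove a lower bound. Their variance estimate treats the next-state variance as linear in the features, although it is quadratic in general. Our proofs do not rely on that step. When the features are convex combinations of $d$ anchor features, sampling the anchors suffices for cubic dependence on $H$ (Yang and Wang, 2019; Wang et al., 2021). Our hard instances keep the two-state layout of Weisz et al. (2022), and the first term of our lower bound is their result.

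**Limited Adaptivity.** Doubly exponential schedules and $\log\log$ round counts are known in batched bandits (Perchet et al., 2016; Gao et al., 2019). Nested hard instances appear in batched convex optimization (Duchi et al., 2018). We borrow both ideas. In our problem, rounds are needed to reduce the observation noise, and their number is governed by the horizon: it stays at two as $\varepsilon\to0$. Johnson et al. (2024) show that polynomial query complexity needs $\Omega(\log\log d)$ batches under the weaker assumption of linear action values. Maiti et al. (2026) separate adaptive from fixed designs in linear bandits with special action sets.

**Experimental Design.** Elimination has been combined with optimal design in bandits (Lattimore et al., 2020) and with designs for feature visitations in episodic MDPs (Wagenmaker and Jamieson, 2022). Weltz et al. (2023) estimate unknown variances before designing. Our variance bound is a form of the total variance technique (Azar et al., 2013) that applies to distributions not generated by any policy. Our last step is the standard bound on policy loss by Bellman residuals under occupancy measures (e.g., Xie and Jiang, 2020).

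## 3 Preliminaries

An MDP has a measurable state space $\mathcal X$, a finite action space $\mathcal A$, a discount factor $\gamma\in[0,1)$, a transition kernel $P$, and a reward $r:\mathcal Z\to[-1,1]$, where $\mathcal Z:=\mathcal X\times\mathcal A$. Let $H:=1/(1-\gamma)$. We write $v_\pi,q_\pi$ for the value functions of a policy and $v_*,q_*$ for the optimal ones. A policy is $\varepsilon$-optimal if $\|v_*-v_\pi\|_\infty\le\varepsilon$.

For a bounded function $f$ on $\mathcal X$, let $Pf(z):=\int f(y)P(dy\mid z)$ and $\operatorname{Var}(f):=Pf^2-(Pf)^2$. We also view $f$ as a function on $\mathcal Z$ that ignores the action. Integration against a distribution $\nu$ on $\mathcal Z$ is written $\nu(\cdot)$.

### 3.1 Linear MDP and Occupancy Measures

We use the linear MDP model (Jin et al., 2020) in the form adopted by Kitamura et al. (2023).

**Assumption 3.1 (Linear MDP).** A measurable map $\phi:\mathcal Z\to\mathbb R^d$ has compact range spanning $\mathbb R^d$. Moreover, $r=\phi^\top\psi$ and $P(\cdot\mid z)=\phi(z)^\top\mu$ for a vector $\psi$ and a vector $\mu$ of finite signed measures. Only $\mu$ is unknown.

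We write $\mu(f):=\int f\,d\mu$, so that $Pf=\phi^\top\mu(f)$. For a stationary deterministic policy $\pi$, the occupancy measure from $z$ is
$$\nu_z^\pi:=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_\pi(Z_t\in\cdot\mid Z_0=z).$$
Let $\mathcal O$ be the set of these measures.

### 3.2 Algorithms with $R$ Rounds

In each round, an algorithm submits a list of state-action pairs and receives an independent next state for each entry. The list and its length may depend on earlier rounds and on internal randomness. After $R$ rounds, the algorithm returns a policy, which may be randomized and history-dependent. It has *budget* $n$ if it never makes more than $n$ queries in total. Computation is unrestricted.

Let $N_R=N_R(d,H,\varepsilon,\delta)$ be the least budget with which an $R$-round algorithm returns an $\varepsilon$-optimal policy with probability at least $1-\delta$ in every linear MDP of dimension at most $d$.

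VWLS-MDVI is a two-round algorithm. Its first value iteration and its variance estimation make queries that are fixed in advance, so they form one round. Its weighted value iteration forms the other.

## 4 Negative Result: A Linear MDP with Many Noise Scales

### 4.1 Origin of the Exponent

We begin with a heuristic. Suppose that each action leaves a rewarding state with some exit probability. If $d^2m$ samples are spent on actions with exit probability about $p$, they resolve differences of size $\sqrt{p/m}$. The next round can then use actions with exit probability about $\sqrt{p/m}$, which are less noisy.

Starting from $p\approx1$, the resolution after $R$ rounds is $m^{-(1-2^{-R})}$. An $\varepsilon$-optimal policy requires resolution $\varepsilon/H^2$, which gives the second term of $\Gamma_R$. The following instances force every algorithm through these scales one at a time.

### 4.2 Hard Linear MDP

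Let $H\ge2$ and $\lambda_*:=(45e)^4$. Take integers $k\ge4$ and $J\ge1$, and positive numbers $\lambda_1,\dots,\lambda_J,\kappa$ such that
$$\lambda_{j+1}=\sqrt{\lambda_j},\qquad \lambda_J\ge\lambda_*,\qquad \kappa\lambda_1\le\tfrac1{12},\qquad \eta:=\kappa\lambda_J\le\tfrac1{12H}.\tag{1}$$

Define
$$L_j:=\lfloor\lambda_j^{1/4}/8\rfloor,\qquad \mathcal G_j:=\frac{1}{L_j\sqrt k}\{1,\dots,L_j\}^k,\qquad \mathcal A:=\mathcal G_1\times\dots\times\mathcal G_J .$$
We call $a_j\in\mathcal G_j$ the $j$th *level* of an action $a$. The unknown parameter $\theta$ is also an element of $\mathcal A$.

Write $i\succ j$ when $i-j$ is positive and even, and set
$$\xi_j:=\sum_{i\succ j}\Big[(\lambda_i/\lambda_j)^{1/3}a_i-(\lambda_i/\lambda_j)^{2/3}\theta_i\Big],$$
$$D_\theta(a):=\sum_{j=1}^J\lambda_j\big\langle a_j-\theta_j,\;a_j-\theta_j+2\xi_j\big\rangle.\tag{2}$$

The MDP has a state $x_0$ with reward $1$ and an absorbing state $x_1$ with reward $0$. Action $a$ moves from $x_0$ to $x_1$ with probability
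$$p_\theta(a):=\frac1{2H}+\kappa D_\theta(a).$$

Without the corrections $\xi_j$, each level would need its own $k$ features. The corrections let all odd levels share one block of $k$ features and all even levels share another. They change $D_\theta$ by at most a factor of two.

### 4.3 Sample Complexity Lower Bound

**Theorem 4.1 (Lower bound for $R$ rounds, informal).** If $d\ge11$ and $\varepsilon$ is at most a small constant times $H$, every $R$-round algorithm needs $\Omega(d^2\Gamma_R)$ samples. The constants do not depend on $R$.

Appendix B gives the formal statement and proof.

## 5 Positive Result: Occupancy Design with Elimination

Let $\|w\|_\Phi:=\sup_z|\phi(z)^\top w|$, and let $B$ be the unit ball of this norm. Note that $\mu(f)\in B$ whenever $|f|\le1$. For $w\in B$, define
$$u_w(x):=\max_a\phi(x,a)^\top w\in[-1,1],\qquad h_w:=(1-u_w)^2/4\in[0,1].$$
The functions $u_w$ are the candidates for $v_*/H$.

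### 5.1 Two Linear Tests Control the Variance

Define $\mathrm{flow}_w:=Ph_w-h_w$ and $\mathrm{res}_w:=Pu_w-\phi^\top w$. Both are affine in $\mu$.

**Lemma 5.1 (Variance splitting).** For $w\in B$ and $f\in\{u_w,h_w\}$,
$$\operatorname{Var}(f)\le4\,(\mathrm{flow}_w+|\mathrm{res}_w|)\quad\text{pointwise}.$$
Moreover, $\nu(\mathrm{flow}_w)\le1/H$ for every $\nu\in\mathcal O$.

Occupancy measures make the first term small for every candidate. The correct candidate makes the second term small under every distribution. We can therefore eliminate distributions and candidates separately, and every surviving pair has small average variance.

### 5.2 G-Optimal Design over Distributions

For a family $\mathcal D$ of distributions on $\mathcal Z$, define
$$\|w\|_{\mathcal D}:=\sup_{\nu\in\mathcal D}\nu(|\phi^\top w|),\qquad K_{\mathcal D}:=\{\nu(s\phi):\nu\in\mathcal D,\ s:\mathcal Z\to\{-1,1\}\text{ measurable}\}.$$

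A *design for $\mathcal D$* is a finite list of such pairs $(\nu_i,s_i)$ with probabilities $\rho_i$. With $g_i:=\nu_i(s_i\phi)$, we require that $G:=\sum_i\rho_ig_ig_i^\top$ be invertible and satisfy
$$g^\top G^{-1}g\le2d\quad\text{for all }g\in K_{\mathcal D}.$$

To sample from the design, draw $i_t\sim\rho$ and $z_t\sim\nu_{i_t}$, and query $y_t\sim P(\cdot\mid z_t)$, independently for $t=1,\dots,n$. This takes one round. Given an earlier estimate $\bar w\in B$ of $\mu(f)$, let
$$\widetilde w:=\bar w+\frac1nG^{-1}\sum_{t=1}^n g_{i_t}s_{i_t}(z_t)\big(f(y_t)-\phi(z_t)^\top\bar w\big).\tag{3}$$
Let $\operatorname{Est}(f,\bar w)$ be the projection of $\widetilde w$ onto $B$ in the norm $\|w\|_G:=\sqrt{w^\top Gw}$.

**Lemma 5.2 (Regression bound).** Every $\mathcal D\supseteq\mathcal O$ has a design. Fix $f$ with $|f|\le1$ and $\bar w\in B$, and suppose that
$$\mathbb E_{z\sim\nu,\,y\sim P(\cdot\mid z)}\big(f(y)-\phi(z)^\top\bar w\big)^2\le\tau\quad\text{for all }\nu\in\mathcal D.$$
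If $\iota,m>0$ and $n\ge d\iota m$, then with probability at least $1-5^de^{-\iota}$,
$$\|\operatorname{Est}(f,\bar w)-\mu(f)\|_{\mathcal D}\le4\sqrt{\tau/m}+11/m.$$

### 5.3 The Full Algorithm

Set
$$\zeta:=\frac{\varepsilon}{8H^2},\qquad M:=\zeta^{-2^R/(2^R-1)},\qquad \iota:=d\log\frac{15}\zeta+\log\frac{2R}\delta,$$
$$\eta_j:=2^{R-j}M^{2^{-j}-1},\qquad m_j:=\frac{400\,(1/H+\eta_{j-1})}{\eta_j^2}.$$
The tolerances $\eta_j$ decrease from $\eta_0=2^R$ to $\eta_R=\zeta$.

**Algorithm 1: ODE.** Write $\mathcal F_j:=\{u_w,h_w:w\in W_j\}$.

1. Let $\mathcal D_0$ contain all distributions on $\mathcal Z$. Let $W_0\subset B$ be a $\zeta$-net of $B$ in $\|\cdot\|_\Phi$ of size at most $(3/\zeta)^d$. Set $\widehat\mu_0(f):=0$.
2. For $j=1,\dots,R$:
   - Draw $\lceil d\iota m_j\rceil$ samples from a design for $\mathcal D_{j-1}$.
   - For $f\in\mathcal F_{j-1}$, set $\widehat\mu_j(f):=\operatorname{Est}(f,\widehat\mu_{j-1}(f))$.
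   - Let $\mathcal D_j$ contain those $\nu\in\mathcal D_{j-1}$ with $\nu(\phi^\top\widehat\mu_j(h_w)-h_w)\le1/H+\eta_j$ for all $w\in W_{j-1}$.
   - Let $W_j$ contain those $w\in W_{j-1}$ with $\|\widehat\mu_j(u_w)-w\|_{\mathcal D_{j-1}}\le3/H+\eta_j$.
3. Choose $\widehat w\in W_R$ minimizing $\|\psi/H+\gamma\widehat\mu_R(u_w)-w\|_{\mathcal D_R}$. Return a greedy policy for $\phi^\top\widehat w$.

If a design does not exist or a set becomes empty, the algorithm returns an arbitrary policy.

**Theorem 5.3 (Sample complexity of ODE, informal).** For every $R\ge1$ and $\varepsilon\in(0,H]$, ODE with at most $R$ rounds returns a stationary deterministic $\varepsilon$-optimal policy with high probability, using $\widetilde O(d^2\Gamma_R)$ samples.

Appendix C gives the formal statement and proves it together with the two lemmas.

## 6 Combining the Two Bounds

Below, $c_0$ is the absolute constant of Theorem B.1, and $\widetilde\Theta$ allows a gap of one factor $\log(H^2/\varepsilon)$.

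**Corollary 6.1.** Let $d\ge11$, $H\ge2$, $0<\varepsilon\le c_0H$ and $\delta=1/4$. Then $N_R=\widetilde\Theta(d^2\Gamma_R)$ for every $R\ge1$. In particular:

1. $N_1=\widetilde\Theta(d^2H^4/\varepsilon^2)$.
2. For $R\ge2$, let $\varepsilon_R:=H^{1-1/(2^R-2)}$. Then
$$N_R=\widetilde\Theta\left(\frac{d^2H^3}{\varepsilon^2}\Big[1+(\varepsilon/\varepsilon_R)^{(2^R-2)/(2^R-1)}\Big]\right).$$
3. With $\lceil\log_2(2+\log_2H)\rceil$ rounds, $\widetilde O(d^2H^3/\varepsilon^2)$ samples suffice at every accuracy. Conversely, if $N_R\le d^2H^3\varepsilon^{-2}(\log H)^C$ at $\varepsilon=c_0H$ for a fixed $C>0$, then as $H\to\infty$,
$$R\ge\log_2\log H-\log_2\log\log H-O_C(1).$$

*Proof.* The first claim combines Theorems B.1 and C.1, and part 1 is the case $R=1$. Put $s:=1/(2^R-1)$. The ratio of the second term of $\Gamma_R$ to the first is $H^s(\varepsilon/H)^{1-s}$, which gives part 2. This ratio is at most $2$ when $s\le1/(1+\log_2H)$. The hypothesis of the converse forces $H^s=O((\log H)^C)$, and taking logarithms twice finishes the proof. ∎

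The thresholds for $R=2,3,4$ are $H^{1/2}$, $H^{5/6}$ and $H^{13/14}$. Part 1 confirms the suboptimality that Kitamura et al. (2023) anticipated for their unweighted algorithm. It also shows that reweighting the same samples cannot repair it.

## 7 Conclusion

We determined how the sample complexity of discounted linear MDPs depends on the number of sampling rounds. A two-round scheme such as that of Kitamura et al. (2023) can be minimax optimal up to $\varepsilon\approx\sqrt H$ and no further. Each additional round moves the threshold by an exactly known power of $H$.

Several questions remain. The bounds differ by a logarithmic factor, and the lower bound does not cover $d\le10$. The hard instances have exponentially many actions in $d$, so small action sets may behave differently. Finally, ODE is not computationally efficient.

---

## Appendix A: Auxiliary Tools

We use the following standard facts. An unsubscripted norm is Euclidean.

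- **Kiefer and Wolfowitz (1960).** If $K\subset\mathbb R^d$ is compact and spans $\mathbb R^d$, some finitely supported distribution on $K$ has an invertible second-moment matrix $G$ with $\max_{g\in K}g^\top G^{-1}g=d$.
- **Bernstein's inequality.** Let $X_1,\dots,X_n$ be i.i.d. with variance at most $\tau$ and $|X_t-\mathbb EX_t|\le b$. With probability at least $1-e^{-\iota}$, their average exceeds its mean by at most $\sqrt{2\tau\iota/n}+2b\iota/(3n)$.
- **Nets.** For $\zeta\le1$, the unit ball of any norm on $\mathbb R^d$ contains a $\zeta$-net of size at most $(3/\zeta)^d$. There is also a set $\mathcal N$ of at most $5^d$ unit vectors with $\|y\|\le2\max_{b\in\mathcal N}b^\top y$ for all $y$.
- **Divergences.** The Bernoulli divergence satisfies $\operatorname{kl}(p,p')\le2(p-p')^2/p'$ for $0<p'\le1/2$. For any event $\mathcal E$,
$$\operatorname{KL}(\mathbb P\|\mathbb Q)\ge\mathbb P(\mathcal E)\log\frac1{\mathbb Q(\mathcal E)}-\log2.$$

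In particular, for $k\ge4$,
$$\mathbb P(\mathcal E)\ge\tfrac12\ \text{ and }\ \mathbb Q(\mathcal E)\le2e^{-k}\quad\Longrightarrow\quad\operatorname{KL}(\mathbb P\|\mathbb Q)\ge k/5.\tag{4}$$

**Lemma A.1.** Let $\theta$ and $Y$ take finitely many values, and let $\theta$ have independent coordinates. Let $\theta^i$ be $\theta$ with coordinate $i$ redrawn independently. For disjoint index sets $\mathcal I,\mathcal J$,
$$I(\theta_{\mathcal I};Y\mid\theta_{\mathcal J})\le\sum_{i\in\mathcal I}\mathbb E\operatorname{KL}(\mathbb P_{Y\mid\theta}\,\|\,\mathbb P_{Y\mid\theta^i}).$$

*Proof.* Expand the left side by the chain rule. By independence, the term for coordinate $i$ is at most $I(\theta_i;Y,\theta_{-i})=I(\theta_i;Y\mid\theta_{-i})$. Convexity of KL in its second argument bounds this by the stated summand. ∎

## Appendix B: Formal Theorem and Proof of Theorem 4.1

**Theorem B.1.** There are absolute constants $c_0,c_1>0$ such that, for all $d\ge11$, $H\ge2$, $R\ge1$, $0<\varepsilon\le c_0H$ and $\delta\le1/2$,
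$$N_R(d,H,\varepsilon,\delta)\ge c_1d^2\,\Gamma_R.$$
The bound already holds for MDPs with two states.

**Proof outline.** Step 1 checks the construction and shows that a good policy locates the last level $\theta_J$. Step 2 assigns a charge to each query in round $\ell$. The charge bounds the information about all later levels, and it is small when $\theta_\ell$ is unknown. Step 3 compares the real run with one in which $\theta_\ell$ is drawn after the queries of round $\ell$ are fixed. Step 4 chooses the parameters.

For an action $a$ and a parameter $\theta$, write
$$S_{j,c}:=\lambda_j(a_{j,c}-\theta_{j,c})^2,\qquad S_j:=\sum_{c=1}^kS_{j,c},\qquad S:=\sum_{j=1}^JS_j.$$
We repeatedly use $S_{j,c}\le\lambda_j/k$, $\lambda_{j+1}\le\lambda_j/8$ and $L_j\ge\lambda_j^{1/4}/16$.

### B.1 Properties of the Hard MDP (Step 1)

**Lemma B.2.** The $(j,c)$ summand of (2) lies in $[S_{j,c}/2,\,3S_{j,c}/2]$. Consequently,
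$$\frac\kappa2(1+S)\le p_\theta(a)\le\frac12.\tag{5}$$
The MDPs are linear, with common features of dimension at most $2k+3$.

*Proof.* Since $(\lambda_{j+2}/\lambda_j)^{1/3}=\lambda_j^{-1/4}$, we have $\sum_{i\succ j}(\lambda_i/\lambda_j)^{1/3}\le2\lambda_j^{-1/4}$. Each coordinate of $\xi_j$ is thus a difference of two numbers in $[0,2\lambda_j^{-1/4}/\sqrt k]$. Hence $2|\xi_{j,c}|\le1/(2L_j\sqrt k)$.

The number $|a_{j,c}-\theta_{j,c}|$ is either zero or at least $1/(L_j\sqrt k)$, which proves the first claim. Then (5) follows from $\kappa\le1/H$, $S\le2\lambda_1$, $\kappa\lambda_1\le1/12$ and $H\ge2$.

For $b\in\{0,1\}$, define the following sums over levels of parity $b$:
$$A_b(a):=\sum_{j\equiv b}\lambda_j^{1/3}a_j,\qquad T_b(\theta):=\sum_{j\equiv b}\lambda_j^{2/3}\theta_j.$$
The terms of (2) involving both $a$ and $\theta$ add up to $-2\sum_{i\equiv j}\lambda_i^{1/3}\lambda_j^{2/3}\langle a_i,\theta_j\rangle$. Therefore, for some functions $\Psi$ and $\chi$,
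$$D_\theta(a)=\Psi(a)+\chi(\theta)-2\langle A_0(a),T_0(\theta)\rangle-2\langle A_1(a),T_1(\theta)\rangle.$$

Take $\phi(x_0,a):=(1,0,\Psi(a),A_0(a),A_1(a))$ and $\phi(x_1,a):=(0,1,0,\dots,0)$. The reward is the first feature, and the transitions are given by
$$\mu(\{x_1\})=\big(\tfrac1{2H}+\kappa\chi(\theta),\,1,\,\kappa,\,-2\kappa T_0(\theta),\,-2\kappa T_1(\theta)\big)$$
and $\mu(\{x_0\})=(1,1,0,\dots,0)-\mu(\{x_1\})$. If the features do not span, restrict to their span. ∎

**Lemma B.3.** Each policy $\pi$ determines a vector $\alpha(\pi)\in\mathbb R^k$, not depending on $\theta$, such that
$$v_*(x_0)-v_\pi(x_0)\ge\frac{\eta H^2}{384}\|\alpha(\pi)-\theta_J\|^2.$$

*Proof.* Let $a^0,a^1,\dots$ be the actions that $\pi$ produces when it is shown the state $x_0$ at every step. Their law does not depend on $\theta$, and
$$v_\pi(x_0)=\mathbb E\sum_{t\ge0}\gamma^t\prod_{s<t}(1-p_\theta(a^s)).$$

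Let $\beta:=\gamma(1-\frac1{2H})$ and $T:=\lceil H\rceil$. The action $\theta$ is optimal, so $v_*(x_0)=\sum_t\beta^t$. Also, $\gamma(1-p_\theta(a))\le\beta e^{-\kappa D_\theta(a)}$. Since $\beta^T\ge\gamma^{3H}\ge1/64$ and $1-\beta\le3/(2H)$, we have $\sum_{t\ge T}\beta^t\ge H/96$. Hence
$$v_*(x_0)-v_\pi(x_0)\ge\frac H{96}\,\mathbb E\Big[1-\exp\Big(-\kappa\sum_{s<T}D_\theta(a^s)\Big)\Big].$$

Put $\bar a:=T^{-1}\sum_{s<T}a_J^s$. Lemma B.2 and convexity give
$$\kappa\sum_{s<T}D_\theta(a^s)\ge y:=\frac{\eta H}2\|\bar a-\theta_J\|^2.$$
As $y\le1$, we have $1-e^{-y}\ge y/2$. Jensen's inequality proves the claim with $\alpha(\pi):=\mathbb E\bar a$. ∎

### B.2 The Charge of a Query (Step 2)

The *charge* of an action at level $\ell$ is
$$U_\ell:=\frac{\lambda_\ell}{1+S_\ell}\ge\frac12.$$
It depends on $\theta$ only through $\theta_\ell$.

**Lemma B.4.** Let $\theta_\ell$ be uniform on $\mathcal G_\ell$. For fixed $y\in\mathbb R^k$ and $s\ge\lambda_\ell^{-1/4}$,
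$$\Pr(\|y-\theta_\ell\|\le s)\le(45s)^k.\tag{6}$$
For a fixed action, $\mathbb E\,U_\ell^{k/4}\le2\cdot45^k$.

*Proof.* The cubes of side $1/(L_\ell\sqrt k)$ centered at the grid points have disjoint interiors and total volume $k^{-k/2}$. Those centered within distance $s$ of $y$ lie in a ball of radius $s+1/(2L_\ell)\le9s$. The unit ball has volume at most $(2\pi e/k)^{k/2}\le5^kk^{-k/2}$. This proves (6).

Let $\varrho:=\|a_\ell-\theta_\ell\|$, so that $U_\ell\le\min(\lambda_\ell,\varrho^{-2})$. By (6), the event $\varrho\le\lambda_\ell^{-1/4}$ contributes at most $45^k$ to the moment. Again by (6), for every $t>0$,
$$\Pr\big(\varrho>\lambda_\ell^{-1/4},\ \varrho^{-k/2}>t\big)\le\min(1,45^kt^{-2}).$$
Integrating over $t$ bounds the remaining contribution by $2\cdot45^{k/2}\le45^k$. ∎

**Lemma B.5.** For each $(j,c)$, let $\theta^{j,c}\in\mathcal A$ agree with $\theta$ outside coordinate $(j,c)$. For every action $a$ and every $\ell<J$,
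$$\sum_{j>\ell}\sum_{c=1}^k\operatorname{kl}\big(p_\theta(a),p_{\theta^{j,c}}(a)\big)\le\frac{700\,\kappa}{k}\,U_\ell.$$

*Proof.* Put $\omega_{ij}:=\lambda_j^{2/3}\lambda_i^{-1/6}$ if $j\succ i$, and $\omega_{ij}:=0$ otherwise. Then $\omega_{i,i+2}=1$ and $\omega_{ij}\le2^{-(j-i-2)/2}$ for $j\succ i$. Thus all entries are at most $1$, and all row and column sums are at most $2$.

Changing $\theta_{j,c}$ changes the $(j,c)$ summand of (2) by at most $3\lambda_j/(2k)$, by Lemma B.2. Through $\xi_i$, it changes each $(i,c)$ summand with $j\succ i$ by at most
$$2\lambda_i|a_{i,c}-\theta_{i,c}|\,(\lambda_j/\lambda_i)^{2/3}/\sqrt k=2\omega_{ij}\sqrt{S_{i,c}/k}.$$
No other summand changes. The Cauchy–Schwarz inequality and $\lambda_j^2=\lambda_{j-1}$ give
$$\sum_c\big(D_\theta(a)-D_{\theta^{j,c}}(a)\big)^2\le\frac1k\Big(\frac92\lambda_{j-1}+16\sum_i\omega_{ij}S_i\Big).$$

By (5), $p_{\theta^{j,c}}(a)\ge\frac\kappa2(1+S-S_j)$. The sum in the lemma is therefore at most
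$$\frac{4\kappa}k\left[\frac92\sum_{j>\ell}\frac{\lambda_{j-1}}{1+S-S_j}+16\sum_{j>\ell}\frac{\sum_i\omega_{ij}S_i}{1+S-S_j}\right].$$

The first sum is at most $2U_\ell$, because $S-S_j\ge S_\ell$. In the second sum, at most one index has $S_j>S/2$, and its term is at most $1$. The other terms total at most $2S/(1+S/2)\le4$. The bracket is thus at most $9U_\ell+80\le169\,U_\ell$. ∎

### B.3 Change of Measure (Step 3)

Set $C_0:=384(45e)^2$ and $c_0:=1/(12C_0)$. From now on take $\eta=C_0\varepsilon/H^2$, which is at most $1/(12H)$. By Lemma B.3, every $\varepsilon$-optimal policy satisfies
$$\|\alpha(\pi)-\theta_J\|\le1/(45e).\tag{7}$$
If $\theta_J$ is uniform and independent of $\pi$, then (7) has probability at most $e^{-k}$, by (6).

Draw $\theta$ uniformly from $\mathcal A$. Consider an $R$-round algorithm with budget $n$ that succeeds with probability at least $1/2$. Fix its internal randomness so that its success probability, averaged over $\theta$, is still at least $1/2$. Queries at $x_1$ have a known answer and can be dropped.

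**Lemma B.6.** If $J=R+1$, then $n\ge k^2/(7000\lambda_*\kappa)$.

*Proof.* Charge each query submitted in round $\ell$ the amount $U_\ell$. If the total charge through round $\ell$ exceeds $2\lambda_*n$, abort the run before answering that round. Let $Y_\ell$ be the answers in round $\ell$, with $Y_\ell=\bot$ once the run is aborted.

The queries of round $\ell$ are determined by $Y_{<\ell}$. The decision to abort in that round is determined by $(\theta_{\le\ell},Y_{<\ell})$.

Let $\mathbb P$ be the law of $(\theta,Y)$. Let $\mathcal E$ be the event that the run aborts or returns a policy satisfying (7). A successful run of the original algorithm is either aborted or left unchanged, so $\mathbb P(\mathcal E)\ge1/2$.

Define a second law by generating $\theta_1,Y_1,\dots,\theta_R,Y_R,\theta_{R+1}$ in this order:
$$\mathbb Q(\theta,Y):=\prod_{j=1}^{R+1}\frac1{|\mathcal G_j|}\ \prod_{\ell=1}^R\mathbb P(Y_\ell\mid\theta_{\le\ell},Y_{<\ell}).$$
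Since $0<p_\theta(a)<1$, if $(\theta_{<j},Y_{<j})$ has positive $\mathbb P$-probability, so does its extension by any $\theta_j$. Hence $\mathbb Q$ is well defined and has the same support as $\mathbb P$.

*The event is unlikely under $\mathbb Q$.* Let $V_t$ be the charge of the $t$th submitted query, or zero if there is none. Whether that query belongs to round $\ell$, and if so its action, are determined by $Y_{<\ell}$. Under $\mathbb Q$, the level $\theta_\ell$ is uniform given $Y_{<\ell}$. Lemma B.4 therefore gives $\mathbb E_{\mathbb Q}V_t^{k/4}\le2\cdot45^k$.

Since $k\ge4$, Minkowski's inequality bounds the $L^{k/4}(\mathbb Q)$ norm of $\sum_{t\le n}V_t$ by $2\cdot45^4n$. By Markov's inequality, the probability of aborting is at most $(45^4/\lambda_*)^{k/4}=e^{-k}$. Moreover, $\theta_{R+1}$ is independent of the output under $\mathbb Q$. Thus $\mathbb Q(\mathcal E)\le2e^{-k}$.

*The two laws are close.* Factor $\mathbb P$ in the same order as $\mathbb Q$. The factors for the answers cancel, and Lemma A.1 gives
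$$\operatorname{KL}(\mathbb P\|\mathbb Q)=\sum_{j=2}^{R+1}I(\theta_j;Y_{<j}\mid\theta_{<j})\le\sum_{j=2}^{R+1}\sum_{c=1}^k\mathbb E\operatorname{KL}\big(\mathbb P_{Y_{<j}\mid\theta}\,\|\,\mathbb P_{Y_{<j}\mid\theta^{j,c}}\big),$$
where $\theta^{j,c}$ has coordinate $(j,c)$ redrawn.

The parameters $\theta$ and $\theta^{j,c}$ agree on the first $j-1$ levels, so they induce the same abort rule in rounds before $j$. By the chain rule, each divergence equals the expectation under $\theta$ of the sum of $\operatorname{kl}(p_\theta(a),p_{\theta^{j,c}}(a))$ over queries answered before round $j$.

Now exchange the sums. A query answered in round $\ell$ appears for exactly the levels $j>\ell$. By Lemma B.5, it contributes at most $700\kappa/k$ times its charge. The answered queries have total charge at most $2\lambda_*n$, so
$$\operatorname{KL}(\mathbb P\|\mathbb Q)\le1400\lambda_*\kappa n/k.$$
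Comparing with (4) proves the lemma. ∎

### B.4 Proof of Theorem B.1 (Step 4)

Take $k:=\lfloor(d-3)/2\rfloor\ge\max(4,d/3)$. Suppose that budget $n$ suffices for all linear MDPs of dimension at most $d$.

*First term.* We rederive the bound of Weisz et al. (2022) for our parameter range and policy class. Take $J=1$, $\lambda_1=\lambda_*$ and $\kappa=\eta/\lambda_*$. Then (1) holds and $p_\theta(a)=\frac1{2H}+\eta\|a-\theta\|^2$.

Changing one coordinate of $\theta$ changes $p_\theta(a)$ by at most $\eta/k$. This costs at most $4H\eta^2/k^2$ in divergence per query. If $Y$ is the list of all answers, Lemma A.1 gives $I(\theta;Y)\le4nH\eta^2/k$. Apply (4) to the event (7), with $\mathbb Q$ the product of the marginals of $\theta$ and $Y$. We obtain
$$n\ge\frac{k^2}{20H\eta^2}=\frac{k^2H^3}{20C_0^2\varepsilon^2}.\tag{8}$$

*Second term.* Take
$$J=R+1,\qquad\lambda_1=(12\eta)^{-2^R/(2^R-1)},\qquad\kappa=1/(12\lambda_1).$$
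Then $\lambda_J=\lambda_1^{2^{-R}}=12\eta\lambda_1$, so $\kappa\lambda_J=\eta$.

If $\lambda_J\ge\lambda_*$, then (1) holds and Lemma B.6 gives $n=\Omega(k^2\lambda_1)$. Otherwise $\lambda_1<\lambda_*/(12\eta)\le\lambda_*/(H\eta^2)$, and (8) gives the same conclusion. Finally,
$$\lambda_1\ge(12C_0)^{-2}(H^2/\varepsilon)^{2^R/(2^R-1)}.$$
Averaging the two lower bounds proves the theorem. ∎

## Appendix C: Formal Theorem and Proof of Theorem 5.3

**Theorem C.1.** There is an absolute constant $c_2$ such that, for all $d,R\ge1$, $H\ge1$, $\varepsilon\in(0,H]$ and $\delta\in(0,1)$,
$$N_R(d,H,\varepsilon,\delta)\le c_2\,d\Big(d\log\frac{2H^2}\varepsilon+\log\frac1\delta\Big)\Gamma_R.$$
ODE attains this bound when run with $\min(R,R_*)$ rounds, where $R_*:=\lceil\log_2(2+\log_2H)\rceil$.

**Proof outline.** Step 1 proves the two lemmas of Section 5. Step 2 shows that accuracy $\eta_j$ in one round gives noise variance $O(1/H+\eta_j)$ in the next. Step 3 bounds the policy loss and counts samples.

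### C.1 Proofs of Lemmas 5.1 and 5.2 (Step 1)

*Proof of Lemma 5.1.* On $[-1,1]$, the function $h(t):=(1-t)^2/4$ is nonincreasing and 1-Lipschitz. Hence
$$\operatorname{Var}(h_w)\le\operatorname{Var}(u_w)=4\big(Ph_w-h(Pu_w)\big).$$
Since $\phi(x,a)^\top w\le u_w(x)$,
$$h(Pu_w)\ge h(\phi^\top w)-|\mathrm{res}_w|\ge h_w-|\mathrm{res}_w|.$$
This proves the first claim.

For $\nu=\nu^\pi_{(x,a)}$, we have $\nu(h_w)=(1-\gamma)h_w(x)+\gamma\nu(Ph_w)$. Therefore $\nu(\mathrm{flow}_w)=(1-\gamma)\big(\nu(Ph_w)-h_w(x)\big)\le1/H$. ∎

*Proof of Lemma 5.2.* Choosing $s$ to be the sign of $\phi^\top w$ shows that $\|w\|_{\mathcal D}=\sup_{g\in K_{\mathcal D}}g^\top w$. The time-zero term of the occupancy measures gives $\|w\|_{\mathcal D}\ge\|w\|_\Phi/H$. Thus the bounded set $K_{\mathcal D}$ spans $\mathbb R^d$.

Apply the Kiefer–Wolfowitz theorem to its closure, and move the finitely many support points slightly into $K_{\mathcal D}$. By continuity, this gives a design with constant $2d$. For any design, Cauchy–Schwarz gives
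$$\|w\|_{\mathcal D}\le\sqrt{2d}\,\|w\|_G.\tag{9}$$

For a unit vector $b$, let
$$X_t:=b^\top G^{-1/2}g_{i_t}\,s_{i_t}(z_t)\big(f(y_t)-\phi(z_t)^\top\bar w\big).$$
Given $i_t=i$, the product of the last two factors has mean $g_i^\top(\mu(f)-\bar w)$ and second moment at most $\tau$. Therefore
$$\mathbb EX_t=b^\top G^{1/2}(\mu(f)-\bar w),\qquad\mathbb EX_t^2\le\tau\sum_i\rho_i(b^\top G^{-1/2}g_i)^2=\tau.$$

Also, $|X_t|\le2\sqrt{2d}$. By (3), the centered average of the $X_t$ equals $b^\top G^{1/2}(\widetilde w-\mu(f))$. Bernstein's inequality and a union bound over $b\in\mathcal N$ give, with probability at least $1-5^de^{-\iota}$,
$$\|\widetilde w-\mu(f)\|_G\le2\sqrt{\frac{2\tau\iota}n}+\frac{16\sqrt{2d}\,\iota}{3n}.$$
Projection onto the convex set $B$, which contains $\mu(f)$, does not increase this error. The claim follows from (9) and $n\ge d\iota m$. ∎

### C.2 Invariant of the Elimination (Step 2)

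Let $w_*:=(\psi+\gamma\mu(v_*))/H$. Then $\phi^\top w_*=q_*/H$, so $w_*\in B$ and $u_{w_*}=v_*/H$. Choose $w_\circ\in W_0$ with $\|w_\circ-w_*\|_\Phi\le\zeta$, so that $\|u_{w_\circ}-u_{w_*}\|_\infty\le\zeta$.

The Bellman equation gives $\mathrm{res}_{w_*}=(Pu_{w_*}-r)/H$. Hence
$$|\mathrm{res}_{w_\circ}|\le2/H+2\zeta\le3/H.\tag{10}$$

**Lemma C.2.** With probability at least $1-\delta$, the following hold for all $j=0,\dots,R$:

- (a) $\mathcal O\subseteq\mathcal D_j$ and $w_\circ\in W_j$.
- (b) $\|\widehat\mu_j(f)-\mu(f)\|_{\mathcal D_j}\le\eta_j$ for all $f\in\mathcal F_j$.
- (c) For all $f\in\mathcal F_j$ and $\nu\in\mathcal D_j$,
$$\mathbb E_{z\sim\nu,\,y\sim P(\cdot\mid z)}\big(f(y)-\phi(z)^\top\widehat\mu_j(f)\big)^2\le18(1/H+\eta_j).$$

*Proof.* The claims hold for $j=0$ because $|f|\le1\le\eta_0$. Condition on a history for which they hold at $j-1$. By (a), a design exists.

Apply Lemma 5.2 with $\tau=18(1/H+\eta_{j-1})$ to every $f\in\mathcal F_{j-1}$. The total failure probability is at most $2(3/\zeta)^d5^de^{-\iota}=\delta/R$. Outside the failure event,
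$$\|\widehat\mu_j(f)-\mu(f)\|_{\mathcal D_{j-1}}\le\frac{4\sqrt{18}}{20}\,\eta_j+\frac{11\,\eta_j^2}{400\,\eta_{j-1}}\le0.9\,\eta_j\quad\text{for all }f\in\mathcal F_{j-1}.\tag{11}$$

This implies (b). By (11) and Lemma 5.1, every occupancy measure passes the test defining $\mathcal D_j$. By (10) and (11), $w_\circ$ passes the test defining $W_j$. This proves (a).

For $\nu\in\mathcal D_j$ and $w\in W_j$, the two tests and (11) give
$$\nu(\mathrm{flow}_w)\le1/H+2\eta_j,\qquad\nu(|\mathrm{res}_w|)\le3/H+2\eta_j.$$
Lemma 5.1 then yields $\nu(\operatorname{Var}(f))\le16(1/H+\eta_j)$ for $f\in\{u_w,h_w\}$.

Both $\widehat\mu_j(f)$ and $\mu(f)$ lie in $B$, so the squared bias satisfies
$$\nu\big(|\phi^\top(\widehat\mu_j(f)-\mu(f))|^2\big)\le2\eta_j.$$
Adding the two bounds proves (c). A union bound over rounds completes the proof. ∎

The slack in (11) allows each estimate to be rounded to a finite $(\eta_j/10)$-net of $B$. Only finitely many designs can then occur, so their selection raises no measurability issue.

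### C.3 Proof of Theorem C.1 (Step 3)

*Policy loss.* Work on the event of Lemma C.2, and let $\Delta(w):=\psi/H+\gamma\mu(u_w)-w$. We have $\Delta(w_*)=0$, and hence $\|\Delta(w_\circ)\|_\Phi\le2\zeta$. The choice of $\widehat w$ and parts (a) and (b) give
$$\|\Delta(\widehat w)\|_{\mathcal D_R}\le2\zeta+2\eta_R=4\zeta.$$

Let $q:=H\phi^\top\widehat w$, and let $\widehat\pi$ be the returned greedy policy. For a stationary deterministic $\pi$, write $(\pi q)(x):=q(x,\pi(x))$. Telescoping along its trajectory gives
$$(q_\pi-q)(z)=H\,\nu_z^\pi(r+\gamma P\pi q-q)\le H^2\,\nu_z^\pi\big(\phi^\top\Delta(\widehat w)\big),$$
with equality when $\pi=\widehat\pi$.

Since $\mathcal O\subseteq\mathcal D_R$, it follows that $q_*\le q+4H^2\zeta$ and $q_{\widehat\pi}\ge q-4H^2\zeta$. Therefore $v_*-v_{\widehat\pi}\le8H^2\zeta=\varepsilon$.

*Sample count.* The schedule satisfies $\eta_{j-1}/\eta_j^2=2^{j+1-R}M$ and $\eta_j\ge2^{R-j}\zeta$. Hence
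$$\sum_{j=1}^R\lceil d\iota m_j\rceil\le R+400\,d\iota\Big(4M+\frac4{3H\zeta^2}\Big)=R+O(d\iota\,\Gamma_R).$$

If $R\le R_*$, then $R\le2H$, so both the additive $R$ and the $\log R$ in $\iota$ are absorbed into the stated bound. If $R>R_*$, run only $R_*$ rounds. With $s:=1/(2^{R_*}-1)\le1/(1+\log_2H)$,
$$\Gamma_{R_*}=\frac{H^3}{\varepsilon^2}\Big(1+H^s(\varepsilon/H)^{1-s}\Big)\le\frac{3H^3}{\varepsilon^2}\le3\,\Gamma_R.$$
This proves the theorem. ∎
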